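# Adaptive Portfolio Execution: The Minimax Regret of Learning Cross-Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trader who holds $n$ securities, follows $K$ return-predictive factors, and must learn how each trade moves every price. For one security, Park and Van Roy obtained $O(\log^2T)$ regret over $T$ periods and left the portfolio problem open. We determine its minimax regret up to constant factors. For $n\ge3$ and long horizons, it is $K\sqrt{nT}$ if cross-impact is symmetric and $n\sqrt{KT}$ if it need not be. The first rate is attained by a policy that explores by running its own trading rule backward in time. The policy knows neither the factor loadings nor the decay of impact, which may follow a power law. The lower bounds hold even with known loadings and only permanent and temporary impact. We also identify the source of the difficulty. With one factor and an unknown decay profile, local minimax regret is of order $\sqrt T$ exactly when the optimal positions exhibit lead-lag. For every $K<n$, order $\sqrt T$ is generic.

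*Key words*: adaptive execution, cross-impact, reinforcement learning, minimax regret, time reversal

## 1 Introduction

An order in one security moves the prices of related securities. This effect is called *cross-impact*. When it is known, optimal portfolio trading is well understood [Gârleanu and Pedersen (2013), Alfonsi et al. (2016), Abi Jaber et al. (2024)]. When it is not, the trader faces about $n^2$ unknown coefficients at every lag, and she can learn them only from her own trades.

Park and Van Roy (2012) asked how much a trader should explore in order to learn price impact. They treated one security with known factor loadings and finitely many known decay rates. In that model, trading on the factors excites every coefficient, and their CTRACE policy has $O(\log^2T)$ expected regret. They proposed efficient learning for portfolios as an open problem.

We solve that problem, and the answer differs from theirs. The marginal cost of a trade has two parts. One is the effect of earlier trades on the current price, which the trader observes. The other is the effect of the current trade on the prices of her later trades. For one security, accurate knowledge of the first part gives accurate knowledge of the second. For a portfolio this can fail, and the trader must pay for the missing information.

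Symmetry of cross-impact tells her which experiment to run: the second part is the market's response to her own order flow played backward. Our policy, REWIND, adds a small time-reversed copy of the current trading rule to the portfolio, reads a gradient from the price response, and updates the rule. It never estimates an impact matrix. Absence of arbitrage forces symmetry of permanent impact and, in continuous time, of the initial impact [Huberman and Stanzl (2004), Schneider and Lillo (2019)]. It does not force symmetry at every lag, so we solve the asymmetric problem as well.

To our knowledge, no regret bound for learning cross-impact was previously available. Neuman and Zhang (2023) learn a nonparametric kernel for one security in a continuous-time episodic model, with regret of order $N^{3/4}$ after $N$ episodes for regular kernels. For linear-quadratic control with $d_u$ inputs and $d_x$ states, Simchowitz and Foster (2020) establish the rate $\sqrt{d_u^2d_xT}$ up to logarithms. At portfolio dimensions this expression is at least $n^{3/2}\sqrt T$, and power-law impact has no finite state dimension.

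Three ideas that we use have earlier sources. Perturbations that are invisible under the optimal policy underlie the lower bounds of Simchowitz and Foster (2020) and Ziemann and Sandberg (2021). Liu (2026) shows that they determine the boundary between logarithmic and square-root local regret in finite-dimensional problems, and we adopt the same local scale. Measuring an adjoint by a time-reversed experiment is standard in iterative learning control [Ye and Wang (2005), Aarnoudse and Oomen (2021)] and in reciprocal physical systems [Bösch et al. (2026)]. Gradient descent over linear functions of past disturbances is used by Agarwal et al. (2019).

Our contributions are the following.

(a) We prove that REWIND has expected regret $O(K\sqrt{nT})$ over a nonparametric class of symmetric kernels. The bound has no logarithmic factor and needs no excitation condition.

(b) We prove a matching lower bound, so no policy extends the poly-logarithmic guarantee of CTRACE uniformly to portfolios. Without symmetry, the minimax rate is $n\sqrt{KT}$.

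(c) We characterize the one-factor markets in which $\sqrt T$ regret is unavoidable, and show that it is generically unavoidable whenever $K<n$.

Section 2 sets up the model. Section 3 presents REWIND and its regret bound. Section 4 contains the lower bounds and the characterization, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Model Description

**Positions and Factors.** At the start of period $t\ge1$ the trader sees a factor innovation $w_t\in\mathbb R^K$, where $1\le K\le n$. She then trades $u_t$ to reach the position $x_t=x_{t-1}+u_t\in\mathbb R^n$. We set $x_t=0$ and $w_t=0$ for $t\le0$.

**Notations.** Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. A *filter* is a series $F(z)=\sum_kF_kz^k$ with real matrix coefficients, acting by $(Fv)_t=\sum_kF_kv_{t-k}$. Its *causal part* $[F]_+$ keeps the lags $k\ge0$, and its adjoint is $F^\dagger=\sum_kF_k^\top z^{-k}$. It is *symmetric* if every $F_k$ is. Fix $s>1/2$ and put
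$$\|F\|_2^2=\sum_k\|F_k\|_F^2,\qquad \|F\|_\infty=\sup_{|z|=1}\|F(z)\|,$$
$$\|F\|_{2,s}^2=\sum_k(1+|k|)^{2s}\|F_k\|_F^2,\qquad |F|_s^2=\sum_k(1+|k|)^{2s}\|F_k\|^2 .$$
Since $s>1/2$, the Cauchy–Schwarz and Young inequalities give $\|F\|_\infty\le\sum_k\|F_k\|\le C|F|_s$ and $\|FF'\|_{2,s}\le C|F|_s\|F'\|_{2,s}$.

**Price Dynamics.** A trade $u$ displaces prices $k$ periods later by $G_ku$. With $H=(1-z)^2G$, price changes are
$$\Delta p_t=(Aw)_t+(Hx)_t+\epsilon_t .\tag{1}$$
The causal $n\times K$ filter $A$ describes predictable returns. Autoregressive factors with transition matrix $\Phi$, innovation covariance $\Omega$ and loadings $g$ give $A_k=g\Phi^k\Omega^{1/2}$. We call $(A,H)$ a *market*.

**Policy and Objective Function.** A policy $\pi$ chooses $x_t$ from $w_1,\dots,w_t$, $\Delta p_1,\dots,\Delta p_{t-1}$ and private randomization. Its cost is
$$J_T^\pi=\mathsf E\sum_{t=1}^T\left(\rho|x_t|^2-x_t^\top\Delta p_{t+1}\right),\qquad x_{T+1}=0,$$
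where $\rho>0$ measures risk aversion. The cost is $+\infty$ if some $\mathsf E|x_t|^2$ is infinite. Closing the position rules out paper profits from pushing prices at the horizon. A known noise covariance $\Sigma\succ0$ with penalty $\rho x^\top\Sigma x$ reduces to this form under $x\mapsto\Sigma^{1/2}x$ and $p\mapsto\Sigma^{-1/2}p$, which preserves symmetry.

**Assumption 1.**

(a) $(w_t)$ and $(\epsilon_t)$ are independent i.i.d. sequences with mean zero and identity covariance, and $\mathsf E(v^\top w_t)^4\le\mu|v|^4$ for all $v$.

(b) $|A|_s\le B$ and $|H|_s\le B$.

(c) No round trip profits from its own impact. Equivalently, for $|z|=1$,
$$W(z):=\rho I-\tfrac12\left(z^{-1}H(z)+zH^\dagger(z)\right)\succeq\rho I .$$

Let $\mathcal M$ be the set of markets satisfying (b) and (c), and let $\mathcal M_{\rm sym}$ consist of those with $H$ symmetric. Unless stated otherwise, $c$, $C$ and $T_0$ denote positive constants that depend only on $(s,B,\rho,\mu)$. In particular, they do not depend on $n$, $K$ or $T$.

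For example, let $G_k=\Lambda+\int_{[0,1)}r^k\,\Gamma(dr)$, where $\Lambda\succeq0$ and $\Gamma$ is a positive semidefinite matrix-valued measure. For $k\ge2$,
$$0\preceq H_k=\int(1-r)^2r^{k-2}\,\Gamma(dr)\preceq4k^{-2}G_0,$$
so $|H|_s\le C\|G_0\|$ for each $s<3/2$. Since $\operatorname{Re}(1-rz)^{-1}\ge1/2$, we also have $W\succeq\rho I+|1-z|^2G_0/2$. The class thus contains the portfolio version of the Park–Van Roy kernel with any number of unknown decay rates, as well as power laws $(1+k)^{-\alpha}$.

### 2.2 Existence of Optimal Solution

A causal $n\times K$ filter $X$ defines the trading rule $x=Xw$. Its steady-state cost per period is
$$\langle X,\mathcal TX\rangle-\langle X,z^{-1}A\rangle,\qquad\text{where }\mathcal TX:=[WX]_+ .\tag{2}$$
Put $C_W=2\rho+B(\sum_{k\ge1}k^{-2s})^{1/2}$. By Parseval's identity, $\rho I\preceq\mathcal T\preceq C_WI$ on square-summable causal filters.

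**Theorem 1.** *For every market in $\mathcal M$, the unique minimizer of (2) is $X^*=\frac12\mathcal T^{-1}[z^{-1}A]_+$. There is a constant $C_X=C_X(s,B,\rho)$ such that*
$$\sum_{k\ge0}(1+k)^{2s}X_k^{*\top}X_k^*\preceq C_X^2I_K .\tag{3}$$
*In particular, $\|X^*\|_{2,s}^2\le C_X^2K$.*

The next lemma describes how $X^*$ responds to a change of kernel.

**Lemma 1.** *Let $(A,H)$ and $(A,H+\Delta)$ be in $\mathcal M$, with optimal filters $X^*$ and $X'$. With $\mathcal T$ the operator of the first market, define*
$$Y(\Delta)=\tfrac12\mathcal T^{-1}\left[(z^{-1}\Delta+z\Delta^\dagger)X^*\right]_+ .$$
*Then $\|X'-X^*-Y(\Delta)\|_2\le\rho^{-1}\|\Delta\|_\infty\|Y(\Delta)\|_2$.*

### 2.3 Closed-Form Solution: Permanent and Temporary Impact

Let $n=K=1$, $A=g/(1-\phi z)$ and $H=\lambda(1-z)+\gamma(1-z)^2$. Here $\lambda$ is permanent impact and $\gamma$ is transient impact with decay rate zero. Define $b\in(0,1)$ by $\lambda/2+\gamma=\rho b/(1-b)^2$. Then $W=\rho|1-bz|^2/(1-b)^2$, and substitution gives
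$$X^*=\frac{\kappa}{(1-bz)(1-\phi z)},\qquad\kappa=\frac{g\phi(1-b)^2}{2\rho(1-b\phi)} .\tag{4}$$
For a causal $v$, pairing the equation $\mathcal Ty=v$ with $1/(1-bz)$ gives
$$(\mathcal T^{-1}v)_0=\rho^{-1}(1-b)^2\,v(b).\tag{5}$$

### 2.4 Performance Measure: Regret

The *expected regret* is $R_T^\pi(A,H)=J_T^\pi-\inf_{\pi'}J_T^{\pi'}$, where $\pi'$ may depend on the market. The *tracking error* is $\mathcal E_T^\pi=\mathsf E\sum_{t\le T}|x_t-(X^*w)_t|^2$.

**Lemma 2.** *For every policy and every market in $\mathcal M$,*
$$\tfrac\rho2\,\mathcal E_T^\pi-CK\le R_T^\pi\le C\mathcal E_T^\pi+CK .$$

Park and Van Roy compare with the stationary optimal rule and leave the final position open. For policies with $\sup_t\mathsf E|x_t|^2=O(K)$, the two conventions differ by $O(K)$.

## 3 The REWIND Policy

The gradient of (2) at $X$ is
$$2\mathcal T(X-X^*)=2\rho X-F-Q,\qquad F=[z^{-1}(A+HX)]_+,\quad Q=[zH^\dagger X]_+ .\tag{6}$$
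The filter $F$ is the total response of prices to a factor innovation. Ordinary trading reveals it, and there is no need to separate predictable returns from impact.

The filter $Q$ has coefficients $Q_i=\sum_{l\ge0}H_l^\top X_{i-1+l}$. If $H$ is symmetric, the transposes can be dropped. Then $Q_i\eta$ is exactly the price change at time $r+1-i$ caused by the reversed position path $x_{r-k}=X_k\eta$, $k\ge0$. The trader can follow this path because she draws $\eta$ herself, in advance.

Estimating all lags of $Q$ with one probe would incur a variance proportional to the number of lags. However, $Q_i$ involves only the lags $k\ge i-1$ of $X$. These tails are small, so they can be amplified cheaply. REWIND uses one probe for each dyadic block of lags.

---

**Algorithm 1: REWIND**

*Input:* $\rho,s,B$. Set $q=1-\rho/C_W$ and $X=0$. For epochs $m=0,1,2,\dots$:

1. Set $N=\lceil nq^{-m}\rceil$, $L=\lceil q^{-m/2}\rceil$, and $\sigma_j^2=q^{m/2}2^{j(s+1/2)}$ for integers $0\le j\le\log_2L$. The epoch consists of the next $N+2L$ periods. Let $t_m$ be its first period and $\mathcal I$ its middle $N$ periods.

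2. Draw independent uniform vectors $\eta^j_r\in\{\pm1\}^K$ for $r\in\mathcal I$. Set $\eta_r^j=0$ for $r\notin\mathcal I$.

3. During the epoch, hold
$$x_t=\sum_{k=0}^{t-t_m}X_kw_{t-k}+\sum_j\sigma_j\sum_{k\ge2^j-2}X_k\eta^j_{t+k}.\tag{7}$$

4. For $0\le i<L$, with $j=\lfloor\log_2(i+1)\rfloor$, compute
$$\hat F_i=\frac1N\sum_{r\in\mathcal I}\Delta p_{r+1+i}\,w_r^\top,\qquad\hat Q_i=\frac1{\sigma_jN}\sum_{r\in\mathcal I}\Delta p_{r+1-i}\,(\eta_r^j)^\top .$$

5. Replace $X$ by the $\|\cdot\|_2$-projection of $X-(2\rho X-\hat F-\hat Q)/(2C_W)$ onto
$$\mathcal X_L=\{Z:\ Z_k=0\text{ unless }0\le k<L,\ \ \|Z\|_{2,s}^2\le C_X^2K\}.$$

---

The policy does not use the horizon. Apart from one projection onto an ellipsoid per epoch, it needs $O(nKL)$ operations per period. We call the second term of (7) the *probe*.

**Lemma 3.** *Run REWIND in a market in $\mathcal M_{\rm sym}$. In each period of epoch $m$, the probe has second moment at most $CKq^{m/2}$. Moreover,*
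$$\mathsf E\sum_{i<L}\left(\|\hat F_i-F_i\|_F^2+\|\hat Q_i-Q_i\|_F^2\right)\le CKq^{m/2}.$$

**Theorem 2 (Finite-Time Expected Regret Bound of REWIND).** *For every market in $\mathcal M_{\rm sym}$ and every $T\ge1$,*
$$R_T^{\rm REWIND}\le CK\min\{T,\sqrt{nT}\}.$$

When the optimal profit per period is of order $K$, REWIND therefore earns most of it after $O(n)$ periods, although each lag of the kernel has order $n^2$ unknown entries.

## 4 Minimax Analysis

In this section $\epsilon_t$ is Gaussian. A perturbation $\Delta$ with $\Delta X^*=0$ leaves prices unchanged as long as the trader follows $X^*$. By Lemma 1, it can still change the optimal rule through $\Delta^\dagger X^*$. The following lemma bounds the cost of many such perturbations at once.

**Lemma 4.** *Let $(A,H)\in\mathcal M$, and let $\Delta^1,\dots,\Delta^d$ be causal filters with $\Delta^eX^*=0$. Write $\Delta_\theta=\sum_e\theta_e\Delta^e$. Suppose that for some $a_1,a_2,\beta>0$, all $\theta\in\mathbb R^d$ and all $|z|=1$,*
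$$\|Y(\Delta_\theta)_0\|_F\ge a_1|\theta|,\qquad\|Y(\Delta_\theta)\|_2\le a_2|\theta|,\qquad\sum_e\Delta^{e\dagger}(z)\Delta^e(z)\preceq\beta I .$$
*There is $c_0=c_0(a_1,a_2,\rho)>0$ with the following property. Let $\tau^4\beta T\le c_0$, and let $\Theta$ contain at least three quarters of $\{\pm\tau\}^d$. Suppose that $(A,H+\Delta_\theta)\in\mathcal M$ and $\|\Delta_\theta\|_\infty\le c_0$ for all $\theta\in\Theta$. Then every policy has $\mathcal E_T^\pi\ge c_0Td\tau^2$ in one of these markets.*

**Theorem 3 (Optimality of REWIND).** *For $n\ge3$, $1\le K\le n$ and $T\ge T_0$,*
$$cK\min\{T,\sqrt{nT}\}\le\inf_\pi\sup_{\mathcal M_{\rm sym}}R_T^\pi\le CK\min\{T,\sqrt{nT}\}.$$
*The lower bound already holds for one known first-order autoregressive factor model and kernels $H=(1-z)\Lambda+(1-z)^2\Gamma$ with $\Lambda,\Gamma\succ0$.*

**Theorem 4 (The Value of Symmetry).** *If $s>1$, then for $n\ge3$, $1\le K\le n$ and $T\ge T_0$,*
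$$c\min\{KT,n\sqrt{KT}\}\le\inf_\pi\sup_{\mathcal M}R_T^\pi\le C\min\{KT,n\sqrt{KT}\}.$$
*The lower bound holds for every $s>1/2$.*

At long horizons, symmetry thus reduces regret by a factor of order $\sqrt{n/K}$.

We next ask which markets cause square-root regret. Call a market *strict* if $H$ is symmetric, $|A|_s$ and $|H|_s$ are finite, and $W\succeq(\rho+\beta_0|1-z|^2)I$ for some $\beta_0>0$. The mixture kernels of Section 2.1 satisfy this inequality when $G_0\succ0$.

Let $\mathcal D$ be the Banach space of causal symmetric $n\times n$ filters with norm $|\cdot|_s$. Replacing $G$ by $G+D$ keeps a strict market strict when $D\in\mathcal D$ is small. The *local minimax regret* is
$$\mathcal R_T=\inf_\pi\ \sup_{D\in\mathcal D,\ |D|_s\le T^{-1/4}}R_T^\pi\left(A,H+(1-z)^2D\right),$$
where $\pi$ may depend on $(A,H)$ and $T$. By Lemmas 1 and 2, following $X^*$ gives $\mathcal R_T=O(\sqrt T)$. Call the market *hard* if $\liminf_T\mathcal R_T/\sqrt T>0$.

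Let $S=X^*(X^*)^\dagger$ be the spectral density of the optimal positions. We say that they have *no lead-lag* if $S(z)=S(z)^\top$ on the unit circle. Equivalently, every steady-state autocovariance matrix $\mathsf E[x_{t+k}x_t^\top]$ is symmetric.

**Theorem 5 (Lead-Lag and Exploration).** *Consider a strict market. Constants here may depend on the market.*

*(a) If $S^\top\preceq CS$ on the unit circle for some $C$, then $\mathcal R_T=O(T^{3/8})$. This is attained by a policy that uses no probes.*

*(b) If $K=1$, the market is hard if and only if its optimal positions have lead-lag.*

*(c) Suppose $K<n$ and $[z^{-1}A]_+\ne0$. Among the $D\in\mathcal D$ for which $(A,H+(1-z)^2D)$ is strict, those giving a hard market contain an open dense set.*

A single security has no lead-lag, so it is never hard. Now take two securities with no cross-impact and nonzero loadings on one autoregressive factor with $\phi\neq0$. If their liquidity parameters $b_1,b_2$ differ, then by (4) the ratio of their optimal filters is a multiple of $(1-b_2z)/(1-b_1z)$. This ratio is not real on the circle, so the market is already hard.

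## 5 Conclusion

Factor-driven trading is enough to learn the price impact of one security, but it is generically insufficient for a portfolio with fewer factors than securities and an unknown decay profile. The minimax regret is of order $K\sqrt{nT}$ under symmetry and $n\sqrt{KT}$ without it. Unknown loadings and unknown decay change these worst-case rates by at most a constant factor.

Three questions remain: an explicit criterion for hardness when $K>1$, the asymmetric upper bound for $1/2<s\le1$, and the effect of sparsity on the dependence on $n$.

## Appendix A: Proofs

**Proof of Theorem 1.** The formula for $X^*$ follows from $\mathcal T\succeq\rho I$. For (3) we use a commutator argument in the spirit of Jaffard (1990). Fix a unit vector $v\in\mathbb R^K$. Then $X^*v$ solves $\mathcal T\xi=a$, where $a=\frac12[z^{-1}A]_+v$ and $\|a\|_{2,s}\le B$.

Let $\mathcal T_N$ be the compression of $\mathcal T$ to lags $0,\dots,N$, and let $\xi$ now denote the solution of the compressed equation. Then $\|\xi\|_2\le B/\rho$, and $\xi\to X^*v$ as $N\to\infty$ by coercivity. Let $M$ multiply lag $k$ by $(1+k)^s$, and put $s'=\max\{s-1,0\}$. We have
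$$|(1+i)^s-(1+k)^s|\le C(1+|i-k|)^s(1+k)^{s'} .$$
Young's inequality applied to $\mathcal T_NM-M\mathcal T_N$ gives
$$\rho\|\xi\|_{2,s}\le\|\mathcal T_NM\xi\|_2\le B+C|W|_s\sum_k(1+k)^{s'}|\xi_k| .$$
Split the sum at $k=k_0$. By Cauchy–Schwarz, it is at most
$$C(k_0)\|\xi\|_2+Ck_0^{1/2-\min\{s,1\}}\|\xi\|_{2,s}.$$
Since $|W|_s\le C$ and $s>1/2$, a large constant $k_0$ lets us absorb the last term on the left. Hence $\|\xi\|_{2,s}\le C_X$, uniformly in $N$ and $v$. Fatou's lemma gives (3). ∎

**Proof of Lemma 1.** Let $\mathcal SZ=\frac12[(z^{-1}\Delta+z\Delta^\dagger)Z]_+$, so that $\|\mathcal S\|\le\|\Delta\|_\infty$. The operator of the second market is $\mathcal T'=\mathcal T-\mathcal S\succeq\rho I$. From $\mathcal T'X'=\mathcal TX^*$ and $\mathcal TY=\mathcal SX^*$ we get $\mathcal T'(X'-X^*-Y)=\mathcal SY$. The bound follows. ∎

**Proof of Lemma 2.** We may assume that the positions are square integrable. Extend $x$ by zero outside $[1,T]$ and let $x^*=X^*w$. The filter $2WX^*-z^{-1}A$ has only negative lags. Its output at time $t$ is a linear combination of future innovations, and so is orthogonal to $x_t$. Therefore
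$$J_T^\pi=\mathsf E\langle x,Wx\rangle-2\mathsf E\langle x,Wx^*\rangle .$$
Put $\bar x=x^*\mathbf 1_{[1,T]}$, $e=x-\bar x$ and $v=(W(x^*-\bar x))\mathbf 1_{[1,T]}$. Then
$$J_T^\pi=J^0+\mathsf E\langle e,We\rangle-2\mathsf E\langle e,v\rangle,$$
where $J^0$ is the cost of $\bar x$. Since $v_t=\sum_{k>T-t}W_{-k}x^*_{t+k}$, Young's inequality and (3) give
$$\sum_{t\le T}\mathsf E|v_t|^2\le\Big(\sum_{k\ge1}k\|W_{-k}\|^2\Big)\Big(\sum_k\|X^*_k\|_F\Big)^2\le CK .$$
It follows that
$$\tfrac\rho2\mathcal E_T^\pi-CK\le J_T^\pi-J^0\le C\mathcal E_T^\pi+CK .$$
In particular $J^0-CK\le\inf_{\pi'}J_T^{\pi'}\le J^0$, which proves the lemma. ∎

**Proof of Lemma 3.** We first prove a variance bound. Let $(\xi_r)_{r\in\mathcal I}$ be $N$ i.i.d. vectors in $\mathbb R^d$ with the moment properties of $w_t$. Let
$$V_r=U_r+\sum_{r'\in\mathcal I}M_{rr'}\xi_{r'},$$
where the coefficients $U_r,M_{rr'}$ are jointly independent of $(\xi_r)$ and $M_{rr}=M$ for all $r$. Then
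$$\mathsf E\Big\|\frac1N\sum_rV_r\xi_r^\top-M\Big\|_F^2\le\frac{Cd}N\max_r\mathsf E|V_r|^2 .\tag{8}$$

To see this, condition on the coefficients and write $N$ times the error as
$$\sum_rU_r\xi_r^\top+\sum_rM(\xi_r\xi_r^\top-I)+\sum_{r\ne r'}M_{rr'}\xi_{r'}\xi_r^\top .$$
The first two sums have orthogonal terms. In the third, terms with different unordered pairs $\{r,r'\}$ are orthogonal. The three second moments are therefore at most
$$d\sum_r|U_r|^2,\qquad\mu dN\|M\|_F^2,\qquad2d\sum_{r\ne r'}\|M_{rr'}\|_F^2 .$$
The conditional second moment of $V_r$ is $|U_r|^2+\sum_{r'}\|M_{rr'}\|_F^2$, so (8) follows. Uniform sign vectors qualify with $\mu=3$.

Now consider epoch $m$. Its filter $X$ lies in $\mathcal X_L$ and is independent of the epoch's innovations, noises and signs. The second moment of the probe is at most
$$\sum_j\sigma_j^2\,\mathsf E\sum_{k\ge2^j-2}\|X_k\|_F^2\le CKq^{m/2}\sum_j2^{-j(s-1/2)}\le CKq^{m/2}.$$
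Hence $\mathsf E|x_t|^2\le CK$ for all $t$. By (1) and Minkowski's inequality,
$$\mathsf E|\Delta p_t-\epsilon_t|^2\le CK,\qquad\mathsf E|\Delta p_t|^2\le Cn .\tag{9}$$

Given all other primitive random variables, the epoch's price changes are affine in $(w_r)_{r\in\mathcal I}$. For $r\in\mathcal I$ and $i<L$, the periods $r,\dots,r+1+i$ lie in the epoch. The coefficient of $w_r$ in $\Delta p_{r+1+i}$ is thus $(A+HX)_{i+1}=F_i$. By (8) and (9),
$$\mathsf E\sum_{i<L}\|\hat F_i-F_i\|_F^2\le CKnL/N\le CKq^{m/2}.$$

The price changes are likewise affine in $(\eta_r^j)_{r\in\mathcal I}$, and the whole reversed path generated by $\eta^j_r$ lies in the epoch. If $j=\lfloor\log_2(i+1)\rfloor$, then $i-1\ge2^j-2$. The coefficient of $\eta_r^j$ in $\Delta p_{r+1-i}$ is therefore
$$\sigma_j\sum_{l\ge0}H_lX_{i-1+l}=\sigma_jQ_i,$$
where we used symmetry. At most $2^j$ lags $i$ share the index $j$. By (8) and (9),
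$$\mathsf E\sum_{i<L}\|\hat Q_i-Q_i\|_F^2\le\frac{CKn}N\sum_j\frac{2^j}{\sigma_j^2}\le CKq^{m/2}.\qquad∎$$

**Proof of Theorem 2.** Let $X^{(m)}$ be the filter used in epoch $m$, and let $e_m^2=\mathsf E\|X^{(m)}-X^*\|_2^2$. By (6), an exact gradient step multiplies the error by $I-\mathcal T/C_W$, whose norm is at most $q$.

The truncation of $X^*$ to lags below $L$ belongs to $\mathcal X_L$. Its distance from $X^*$ is at most $C_X\sqrt KL^{-s}\le C_X\sqrt Kq^{m/4}$. Truncation and projection are nonexpansive, so Lemma 3 gives
$$e_{m+1}\le qe_m+C\sqrt Kq^{m/4}.$$
Since $e_0\le C_X\sqrt K$ and $q<q^{1/4}$, we obtain $e_m^2\le CKq^{m/2}$.

For $t$ in epoch $m$, independence and Lemma 3 now yield
$$\mathsf E|x_t-(X^*w)_t|^2\le CKq^{m/2}+\sum_{k>t-t_m}\|X_k^*\|_F^2 .$$
This is at most $CK$, so $\mathcal E_T\le CKT$. Over the epoch, the last term sums to at most $\sum_kk\|X_k^*\|_F^2\le CK$. The epoch has at most $6nq^{-m}$ periods, so it contributes at most $CKnq^{-m/2}$.

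If $T\ge n$ lies in epoch $m$, then $nq^{-m}\le T/q$. Summing the geometric series gives $\mathcal E_T\le CK\sqrt{nT}$. Lemma 2 completes the proof. ∎

**Proof of Lemma 4.** We use Assouad's method, taking $c_0\le\min\{1,\rho\}$ small. Let $X^\theta$ be the optimal filter for $H+\Delta_\theta$. Let $P_\theta$ be the joint law of the randomization and the observations through period $T$.

We may assume that $\mathcal E_T^\pi\le Td\tau^2$ for every $\theta\in\Theta$, since otherwise we are done. Lemma 1 gives $\|X^\theta-X^*\|_2\le2a_2\tau\sqrt d$. Hence
$$\mathsf E_\theta\sum_{t\le T}|x_t-(X^*w)_t|^2\le(2+8a_2^2)Td\tau^2 .$$
Let $\theta^e$ be $\theta$ with coordinate $e$ negated. The chain rule for Gaussian observations gives
$$\mathrm{KL}(P_\theta\|P_{\theta^e})=2\tau^2\,\mathsf E_\theta\sum_{t\le T}|(\Delta^ex)_t|^2 .$$
Now $\Delta^ex=\Delta^e(x-X^*w)$. By causality and Parseval's identity, for $\theta\in\Theta$ and $c_0$ small,
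$$\sum_e\mathrm{KL}(P_\theta\|P_{\theta^e})\le(4+16a_2^2)\,\tau^4\beta T\,d\le d/8 .$$

Let $\mathcal P$ be the set of pairs $(\theta,e)$ with $\theta,\theta^e\in\Theta$. It has at least $d2^{d-1}$ elements, so the average divergence over $\mathcal P$ is at most $1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Pair $(\theta,e)$ with $(\theta^e,e)$. Any estimator $\hat\theta$ then misses the sign of $\theta_e$ with probability at least $1/4$ on average over $\mathcal P$. Thus
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathsf E_\theta|\hat\theta-\theta|^2\ge\frac{d\tau^2}8 .\tag{10}$$

Fix $t\le T$ and write $x_t=\pi_t(h_t,w_t)$, where $h_t$ consists of the randomization and the observations before period $t$. Let $Z_t$ be the integral of $\pi_t(h_t,w)w^\top$ against the law of $w_t$. This is a function of $h_t$ that does not depend on $\theta$. Since $w_t$ is independent of $h_t$, Bessel's inequality gives
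$$\mathsf E_\theta|x_t-(X^\theta w)_t|^2\ge\mathsf E_\theta\|Z_t-X_0^\theta\|_F^2 .$$
Let $\hat\theta\in\mathbb R^d$ minimize $\|Z_t-X_0^*-Y(\Delta_{\hat\theta})_0\|_F$. This is an orthogonal projection, so Lemma 1 yields
$$a_1|\hat\theta-\theta|\le\|Z_t-X_0^*-Y(\Delta_\theta)_0\|_F\le\|Z_t-X_0^\theta\|_F+\rho^{-1}c_0a_2\tau\sqrt d .$$
By (10), the tracking error in period $t$, averaged over $\Theta$, is at least
$$\left(a_1^2/16-c_0^2a_2^2/\rho^2\right)d\tau^2\ge c_0d\tau^2$$
for $c_0$ small. Sum over $t$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2. For the lower bound, give zero loadings to all but $\min\{K,\lfloor n/3\rfloor\}\ge K/5$ factors. The unused innovations act as private randomization, so we may assume $K\le n/3$.

*Base market.* Divide the securities into groups of sizes $K$, $K$ and $n-2K$, with coordinate embeddings $E_1,E_2,E_3$. There is no cross-impact. Each security in group $i$ follows Section 2.3 with $b=b_i$, $\lambda=\gamma>0$ and $\phi=1/2$, where $b_1\ne b_2$. Factor $a$ loads on the $a$th security of groups 1 and 2, with loadings that give the same $\kappa>0$ in (4). Group 3 has zero loadings. For small $b_i$ and $\kappa$ we have $|A|_s,|H|_s\le B/2$. By (4),
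$$X^*=\frac\kappa{1-\phi z}\left(\frac{E_1}{1-b_1z}+\frac{E_2}{1-b_2z}\right).$$

*Perturbations.* Put $\delta=(1-b_1z)E_1-(1-b_2z)E_2$. For an $(n-2K)\times K$ matrix $\theta$, let
$$\Delta_\theta=(1-z)\left(E_3\theta\delta^\top+\delta\theta^\top E_3^\top\right).$$
Since $\delta^\top X^*=0$ and $E_3^\top X^*=0$, we have $\Delta_\theta X^*=0$. Since $\delta$ is affine in $z$, the perturbation changes $\Lambda$ and $\Gamma$ by symmetric matrices of norm at most $C\|\theta\|$. When $\|\theta\|$ is below a small constant, both remain positive definite and the market remains in $\mathcal M_{\rm sym}$.

*Hypotheses of Lemma 4.* A direct calculation gives
$$z\Delta_\theta^\dagger X^*=\kappa(b_1-b_2)\,z^{-1}h(z)\,E_3\theta,\qquad h(z)=\frac{(1-z)^2(1+z)}{(1-\phi z)(1-b_1z)(1-b_2z)} .$$
Hence $Y(\Delta_\theta)=y(z)E_3\theta$ for a scalar filter $y$ that does not depend on $n$ or $K$. Since $[z^{-1}h]_+=(h-1)/z$, formula (5) shows that $y_0$ is a nonzero multiple of $h(b_3)-1$. The function $h$ is nonconstant, so we can choose $b_3$ small with $y_0\ne0$. Take $a_1=|y_0|$ and $a_2=\|y\|_2$.

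Let $\Delta^e$ correspond to the entries of $\theta$, so that $d=K(n-2K)\ge nK/3$. Since $\|\delta\|_\infty^2\le8$, for $v\in\mathbb C^n$,
$$\sum_e|\Delta^e(z)v|^2\le4\left(n|\delta^\top v|^2+8K|E_3^\top v|^2\right)\le64n|v|^2 .$$
So we may take $\beta=64n$.

*Conclusion.* A matrix of independent uniform signs with at most $n$ rows and columns has norm at most $C_1\sqrt n$ with probability at least $3/4$, for an absolute constant $C_1$ [Vershynin (2018), Theorem 4.4.5]. Let $\Theta$ consist of the $\theta\in\{\pm\tau\}^d$ with $\|\theta\|\le C_1\tau\sqrt n$, and take
$$\tau^2=c'\min\{n^{-1},(nT)^{-1/2}\}.$$
For a small constant $c'$, all hypotheses of Lemma 4 hold. Together with Lemma 2, it gives a market with
$$R_T^\pi\ge cK\min\{T,\sqrt{nT}\}-CK .$$
The last term is absorbed for $T\ge T_0$. ∎

**Proof of Theorem 4.** *Lower bound.* Use the same base market with $\Delta_\theta=(1-z)^2E_1\theta^\top E_3^\top$. Only $\Gamma$ changes. Its symmetric part stays positive definite for small $\|\theta\|$, so Assumption 1(c) holds. We have $\Delta_\theta X^*=0$ and
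$$z\Delta_\theta^\dagger X^*=\kappa z^{-1}\tilde h(z)E_3\theta,\qquad\tilde h(z)=\frac{(1-z)^2}{(1-\phi z)(1-b_1z)} .$$
Choose $b_3$ small with $\tilde h(b_3)\ne1$. Now $\beta=16K$ is admissible, so the preceding argument applies with $\tau^2=c'\min\{n^{-1},(KT)^{-1/2}\}$. It gives the stated lower bound.

*Upper bound.* Modify REWIND as follows. Take $N=\lceil(n^2/K)q^{-m}\rceil$. In $\mathcal X_L$, replace the norm constraint by the convex constraint (3). Replace the probe by $\sigma\eta_t\mathbf 1\{t\in\mathcal I\}$, with independent uniform $\eta_t\in\{\pm1\}^n$ and $\sigma^2=(K/n)q^{m/2}$. Finally, set
$$\hat Q_i=\frac1{\sigma N}\sum_{r\in\mathcal I}\eta_rV_{r,i}^\top,\qquad V_{r,i}=\sum_{l\ge0}X_{i-1+l}^\top\Delta p_{r+l}.$$

The probe has second moment at most $Kq^{m/2}$, so (9) and the bound on $\hat F$ remain valid. The coefficient of $\eta_r$ in $V_{r,i}$ is $\sigma Q_i^\top$, whether or not $H$ is symmetric.

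The noise part of $V_{r,i}$ has second moment $\mathsf E\sum_{k\ge i-1}\|X_k\|_F^2\le CK(1+i)^{-2s}$. For the remaining part, the constraint (3) implies
$$\Big|\sum_{k\ge0}X_k^\top v_k\Big|^2\le C_X^2\sum_{k\ge0}(1+k)^{-2s}|v_k|^2$$
for all vectors $v_k$. Apply this with $v_k=0$ for $k<i-1$ and use (9). We obtain $\mathsf E|V_{r,i}|^2\le CK(1+i)^{1-2s}$, which is summable in $i$ because $s>1$. By (8) with $d=n$,
$$\mathsf E\sum_{i<L}\|\hat Q_i-Q_i\|_F^2\le\frac{CnK}{\sigma^2N}\le CKq^{m/2}.$$
Thus the conclusions of Lemma 3 hold. The proof of Theorem 2 then applies with $n^2/K$ in place of $n$. ∎

**Proof of Theorem 5.** Write $X=X^*$. All markets in a small neighborhood of a strict market satisfy Assumption 1 with a common $B$, so the earlier results apply uniformly there.

*Part (a).* For a symmetric filter $\Delta$ we have $\Delta^\dagger(z)=\overline{\Delta(z)}$ on the unit circle. Since $\bar S=S^\top$, integration over the circle gives
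$$\|\Delta^\dagger X\|_2^2=\int\operatorname{tr}(\Delta S^\top\Delta^\dagger)\le C\|\Delta X\|_2^2 .\tag{11}$$

Let the true perturbation be $\Delta=(1-z)^2D$ with $|D|_s\le T^{-1/4}$. Put $N=\lceil T^{3/4}\rceil$ and $L=\lceil T^{1/8}\rceil$. Follow $X$ for $N+L$ periods. By Lemma 1, this contributes $O(T^{1/4})$ to the tracking error.

During this phase the trader observes $\Delta p_t-(Aw+Hx)_t=(\Delta Xw)_t+\epsilon_t$. Estimate the first $L$ coefficients of $\Delta X$ by cross-correlation with $w_1,\dots,w_N$, and estimate the rest by zero. By (8) and $\|\Delta X\|_{2,s}=O(T^{-1/4})$, the mean squared error is
$$O\left(L/N+L^{-2s}T^{-1/2}\right)=O(T^{-5/8}).$$
The possible filters $\Delta X$ form a totally bounded set in $\|\cdot\|_2$. From a finite $T^{-1}$-net of this set, choose the element $\hat\Delta X$ closest to the estimate. Then $\mathsf E\|(\hat\Delta-\Delta)X\|_2^2=O(T^{-5/8})$.

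By Lemma 1 and (11), the optimal filters for $H+\hat\Delta$ and $H+\Delta$ differ by at most
$$\|Y(\hat\Delta-\Delta)\|_2+O(T^{-1/2})\le C\|(\hat\Delta-\Delta)X\|_2+O(T^{-1/2}).$$
For the remaining periods, apply the optimal filter for $H+\hat\Delta$ to the innovations arriving after the first phase. As in Theorem 2, dropping the earlier innovations costs $O(1)$. The total tracking error is $O(T^{3/8})$, and Lemma 2 proves (a).

*A sufficient condition for hardness.* Suppose that $\Delta=(1-z)^2D$, with $D\in\mathcal D$, satisfies
$$\Delta X=0,\qquad[z\Delta^\dagger X]_+\ne0 .\tag{12}$$
Then $Y=Y(\Delta)\ne0$. Let $m$ be its first nonzero lag. The filter $z^{-m}Y$ is causal, and
$$\mathcal T(z^{-m}Y)=[z^{-m}\mathcal TY]_+=\tfrac12\left[z(z^m\Delta)^\dagger X\right]_+ .$$
So $Y(z^m\Delta)=z^{-m}Y$ has a nonzero coefficient at lag zero. Apply Lemma 4 with $d=1$, $\Delta^1=z^m\Delta$ and $\tau=c'T^{-1/4}$ for small $c'$. Together with Lemma 2, it shows that the market is hard.

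*Part (b).* Without lead-lag, (a) applies. With lead-lag, there are coordinates $i\ne j$ such that $\psi=X^\dagger JX$ is not identically zero, where $J=e_ie_j^\top-e_je_i^\top$. On the circle, $\psi$ is bounded and purely imaginary.

Let $\chi$ be the greatest common inner divisor, in the Hardy space $\mathbb H^2$, of the two nonzero entries of $JX$. Normalize its first nonzero coefficient to be positive. By uniqueness, $\chi$ then has real coefficients. Put $\delta=JX/\chi$.

We check that $\|\delta\|_{2,s}<\infty$. The backward shift $\mathcal Bv=[z^{-1}v]_+$ is a contraction in the Hilbert norm $\|\cdot\|_{2,s}$. Von Neumann's inequality gives $\|p(\mathcal B)\|\le\|p\|_\infty$ for every polynomial $p$. Apply this to the Fejér means $p$ of $\chi$, for which $p(\mathcal B)JX\to[\bar\chi JX]_+=\delta$ coefficientwise. Fatou's lemma gives $\|\delta\|_{2,s}\le\|JX\|_{2,s}$.

Thus $\delta\delta^\top\in\mathcal D$. The filter $\Delta=(1-z)^2\delta\delta^\top$ satisfies $\Delta X=0$, because $J$ is antisymmetric. Suppose that $[z\Delta^\dagger X]_+=0$. Taking adjoints shows that the entries of
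$$X^\dagger\Delta=\bar\chi\psi\,(1-z)^2\delta^\top$$
lie in $z^2\mathbb H^2$. The entries of $(1-z)^2\delta$ have no common inner divisor. By Beurling's theorem, their polynomial multiples span a dense subspace of $\mathbb H^2$. Since $\bar\chi\psi$ is bounded, it follows that $\bar\chi\psi\in z^2\mathbb H^2$, and hence $\psi\in z^2\mathbb H^2$. Together with $\bar\psi=-\psi$, this forces $\psi=0$, a contradiction. So (12) holds.

*Part (c).* Let $\mathcal O$ be a nonempty open set of $D\in\mathcal D$ giving strict markets, and let $X^D$ be the optimal filter. It suffices to find a nonempty open subset of $\mathcal O$ on which (12) can be satisfied. The map $D\mapsto X^D$ is continuous in $\|\cdot\|_2$ by Lemma 1, and locally bounded in $\|\cdot\|_{2,s}$ by Theorem 1. It is therefore continuous in $\|\cdot\|_\infty$.

Let $r$ be the largest rank of $X^D(z)$ over $D\in\mathcal O$ and $|z|=1$, attained at $(D_0,z_0)$. Then $1\le r\le K<n$. Choose $r$ rows and $r$ columns whose minor is nonzero there, and one further row. Define the vector filter $\delta^D$ by letting $(\delta^D)^\top v$ be the determinant formed from the chosen columns of $X^D$ and the vector $v$, restricted to these $r+1$ rows.

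The entries of $\delta^D$ are real polynomials in those of $X^D$, so $\delta^D(\delta^D)^\top\in\mathcal D$. Maximality of $r$ gives $(\delta^D)^\top X^D=0$ on $\mathcal O$, and $\delta^{D_0}(z_0)\ne0$. Hence (12) holds at $D$ whenever
$$\Psi(D):=\left[z(1-\bar z)^2\,\overline{\delta^D}\,(\delta^D)^\dagger X^D\right]_+\ne0 .$$
As $\Psi$ is continuous, it remains to rule out $\Psi\equiv0$ on $\mathcal O$.

Suppose $\Psi\equiv0$, and let $X,\delta,W$ refer to $D_0$. Fix a real symmetric matrix $M$, and move $D_0$ in the direction $z^mM$. By Lemma 1, the derivative of the optimal filter is
$$Y^m=\mathcal T^{-1}\left[(z^m+z^{-m})WV\right]_+,\qquad V=-\tfrac12|1-z|^2W^{-1}MX .$$
For every square-summable filter $U$, we have $[z^mU]_+-z^mU\to0$ and $[z^{-m}U]_+\to0$ as $m\to\infty$. Consequently $\|Y^m-z^mV\|_2\to0$.

The expression inside $\Psi$ is a polynomial in $X^D$ and $\overline{X^D}$, and only its last factor involves $X^D$ without conjugation. Differentiability of $X^D$ in $\|\cdot\|_2$ and continuity in $\|\cdot\|_\infty$ allow us to differentiate it in $\|\cdot\|_2$. This gives
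$$0=\left[z(1-\bar z)^2\bar\delta\delta^\dagger Y^m+\mathcal L_z(\overline{Y^m})\right]_+,$$
where $\mathcal L_z$ is a complex-linear map that is bounded uniformly in $z$ and does not depend on $m$.

Let $m\to\infty$. The causal part of the second term tends to zero. The norm of the causal part of the first tends to $\|(1-\bar z)^2\bar\delta\delta^\dagger V\|_2$, which must therefore vanish. Choose $z\ne1$ near $z_0$ with $\delta(z)\ne0$, so that also $X(z)\ne0$. At this point,
$$\delta^\dagger W^{-1}MX=0\quad\text{for every real symmetric }M .$$
Put $a^\top=\delta^\dagger W^{-1}\ne0$ and let $v$ be a nonzero column of $X(z)$. The identity says that $av^\top+va^\top=0$, which is impossible for nonzero $a,v\in\mathbb C^n$. ∎
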